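\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short Proofs on Metric Distortion and Undominated Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Pet26} showed that an $\alpha$-undominated committee, for $\alpha<1$, has bi-criteria metric distortion at most $\frac{1+\alpha}{1-\alpha}$. From two separate existence theorems, he deduced that five candidates always achieve distortion at most $2.7384$, and that $k\ge10$ candidates always achieve at most $1+\frac{19.6434}{k-9.8217}$. We give a short proof of all three statements whose only outside ingredient is Brouwer's fixed point theorem. The first follows by looking at one well-chosen voter, a small simplification of the original argument. The second then follows from a known fixed point argument, which we include. Our main simplification concerns the third: a counting lemma builds large undominated committees from small ones, and makes the second existence theorem unnecessary.
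\end{abstract}

\section{Introduction}

This note revisits the proof that small committees have low metric distortion.

In metric voting, voters and candidates are points of an unknown metric space, and each voter ranks the candidates by distance. A voting rule sees the rankings and tries to keep the total distance from the voters to the winner small. For deterministic rules, the best possible approximation factor, or \emph{distortion}, is $3$ \citep{ABE18,GHS20}. \citet{BCC26} proposed a bi-criteria version. The rule now picks a committee, each voter pays her distance to its nearest member, and the benchmark remains the best single candidate.

A committee is \emph{$\alpha$-undominated} if no candidate is ranked above all its members by more than an $\alpha$ fraction of the voters \citep{ELS15}. \citet{Pet26} linked the two notions. His main result and its two consequences are as follows.
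\begin{enumerate}
\item[(A)] The distortion of a committee is bounded in terms of its margins. In particular, for $\alpha<1$, an $\alpha$-undominated committee has distortion at most $\frac{1+\alpha}{1-\alpha}$.
\item[(B)] Every election has a committee of size at most $5$ with distortion at most $2.7384$.
\item[(C)] For $k\ge10$, every election has a committee of size at most $k$ with distortion at most $1+\frac{19.6434}{k-9.8217}$.
\end{enumerate}
Most of the work lies in two theorems that he cites. Statement (B) uses the $0.465008$-undominated committees of \citet{SNL26}, which come from Lindahl equilibria. Statement (C) uses the $\frac{9.8217}{k}$-undominated committees of \citet{CLR25}, which come from recursively rounding minimax lotteries. Since then, \citet{SS26} have shown that even two candidates beat distortion $3$, though their argument is long and their gain is extremely small.

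\subsection{Our Contribution}

We prove (A), (B) and (C) at full strength, without assuming either existence theorem. The amount of simplification differs between the three.

The original proof of (A) is already short, and our gain is modest. We use the same triangle inequalities, but route everyone through a single voter. This removes the averaging step and the auxiliary distance between a candidate and a committee. For (B), we combine (A) with the shortest existence proof we know, which is not ours (Lemma~\ref{lem:fixed}), and we claim no further simplification.

The main new step is for (C). Let $\alpha_k$ be the least $\alpha$ such that $\alpha$-undominated committees of size at most $k$ always exist. We show by counting that
\[
\alpha_{kb+\ell}\le\alpha_k\left(\frac1b+\alpha_\ell\right)
\qquad\text{for all positive integers }k,b,\ell.
\]
With this inequality, the lemma already needed for (B) also gives (C), with $9.75$ in place of $9.8217$. No second equilibrium has to be constructed or rounded.

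\section{Model and Notation}

An \emph{election} consists of a set $N$ of $n\ge1$ voters, a finite nonempty set $C$ of candidates, and a strict ranking $\succ_i$ of $C$ for each voter $i$. We write $a\succeq_i c$ if $a\succ_i c$ or $a=c$. A \emph{committee} is a nonempty set $W\subseteq C$. For $c\in C$, let
\[
N_{c\succ W}\coloneqq\{i\in N\mid c\succ_i w\text{ for all }w\in W\}
\qquad\text{and}\qquad
M(W,c)\coloneqq n-|N_{c\succ W}|.
\]
We call $M(W,c)$ the \emph{margin} of $W$ over $c$. It equals $n$ when $c\in W$.

\paragraph{Metric Distortion.}
A pseudo-metric $d$ on $N\cup C$ is \emph{compatible} if $a\succ_i c$ implies $d(i,a)\le d(i,c)$. Put $d(i,W)\coloneqq\min_{w\in W}d(i,w)$ and $\cost(W)\coloneqq\sum_{i\in N}d(i,W)$, and write $\cost(c)$ for $\cost(\{c\})$. The \emph{distortion} $\dist(W)$ is the infimum of all $\lambda$ such that $\cost(W)\le\lambda\cost(c)$ for every compatible $d$ and every $c\in C$. Enlarging a committee cannot increase its distortion. Our bounds for size at most $k$ therefore hold for size exactly $k$ whenever $|C|\ge k$.

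\paragraph{Undominated Committees.}
A committee $W$ is \emph{$\alpha$-undominated} if $|N_{c\succ W}|\le\alpha n$ for all $c\in C$. For $k\ge1$, let
\[
\alpha_k\coloneqq\sup_{\text{elections}}\ \min_{1\le|W|\le k}\ \max_{c\in C}\ \frac{|N_{c\succ W}|}{n}.
\]
Thus every election has an $\alpha_k$-undominated committee of size at most $k$.

\section{Main Results}

We first prove (A), reading $2n/0$ as $\infty$. The case $|W|=1$ is due to \citet[Lemma~6]{ABE18}.

\begin{theorem}[\citealp{Pet26}]\label{thm:margin}
Every committee $W$ satisfies
\[
\dist(W)\le\max_{c\in C}\frac{2n}{M(W,c)}-1.
\]
In particular, if $W$ is $\alpha$-undominated and $\alpha<1$, then $\dist(W)\le\frac{2}{1-\alpha}-1=\frac{1+\alpha}{1-\alpha}$.
\end{theorem}

For $W\ne C$, the maximum is unchanged if we restrict it to $c\notin W$, as Peters does.

\begin{proof}
Fix a compatible $d$ and a candidate $c$; we may assume that $M\coloneqq M(W,c)>0$. Among the $M$ voters who weakly prefer some member of $W$ to $c$, let $j$ be closest to $c$, so that $M\,d(j,c)\le\cost(c)$. None of these $M$ voters pays more under $W$ than under $c$. Each of the other $n-M$ voters $i$ pays
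\[
d(i,W)\le d(i,c)+d(c,j)+d(j,W)\le d(i,c)+2d(j,c).
\]
Hence $\cost(W)\le\cost(c)+2(n-M)\,d(j,c)\le\left(\frac{2n}{M}-1\right)\cost(c)$.
\end{proof}

Next we need undominated committees. The following bound is due to \citet{SNL26}. The short proof is also known: it appears in \citet[Section~2.1]{CN26}, who credit it to the work they cite as [Ram26]. It uses Brouwer's theorem, which says that every continuous map from a finite-dimensional simplex to itself has a fixed point.

\begin{lemma}[\citealp{SNL26}]\label{lem:fixed}
For every integer $k\ge1$ and every $t\in[0,1]$, we have $\alpha_k\le1-t+t^k$.
\end{lemma}

\begin{proof}
Fix an election. For each tuple $X\in C^k$, viewed as a committee, let $f(X)$ be a candidate $c$ maximizing $|N_{c\succ X}|$. Given a distribution $p$ on $C$, draw the entries of $X$ independently from $p$. The distribution of $f(X)$ is a polynomial function of $p$. By Brouwer's theorem, we can choose $p$ so that $f(X)$ also has distribution $p$.

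Fix a voter $i$, and let $z$ be her lowest-ranked candidate with $p(\{c\mid z\succeq_i c\})\ge t$. The candidates she ranks strictly above $z$ have mass at most $1-t$, and those strictly below $z$ have mass at most $t$. If she ranks $f(X)$ above all of $X$, then $f(X)$ is strictly above $z$ or all of $X$ is strictly below $z$. This has probability at most $1-t+t^k$.

Summing over the voters gives $\mathbb{E}\,|N_{f(X)\succ X}|\le(1-t+t^k)n$. By the choice of $f$, some $X$ is $(1-t+t^k)$-undominated.
\end{proof}

\begin{corollary}\label{cor:five}
Every election has a committee of size at most $5$ with distortion at most $\frac52\cdot5^{1/4}-1<2.7384$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:fixed} with $t=5^{-1/4}$ gives $1-\alpha_5\ge\frac45\cdot5^{-1/4}$. Apply Theorem~\ref{thm:margin}.
\end{proof}

For general $k$, the choice $t=k^{-1/k}\ge1-\frac{\ln k}{k}$ gives
\begin{equation}\label{eq:log}
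\alpha_k\le\frac{1+\ln k}{k}.
\end{equation}
To reach (C), we must remove the logarithm. The idea is that a guarantee for all elections also applies to an election whose candidates are sets of candidates.

\begin{lemma}\label{lem:product}
For all positive integers $k,b,\ell$, we have $\alpha_{kb+\ell}\le\alpha_k\left(\frac1b+\alpha_\ell\right)$.
\end{lemma}

\begin{proof}
Fix an election, and call a nonempty set of at most $b$ candidates a \emph{slate}. Let each voter rank the slates by her favorite member, breaking ties arbitrarily. In this new election, take an $\alpha_k$-undominated committee of at most $k$ slates. Let $W$ be their union, so that $|W|\le kb$.

Now pick candidates $c_1,\dots,c_b$ greedily, with repetition allowed, so that each set $N_{c_r\succ W}$ contains as many voters as possible outside the previous ones. Let $U$ be the union of these $b$ sets. Every voter in $U$ ranks the slate $\{c_1,\dots,c_b\}$ above all the chosen slates, so $|U|\le\alpha_kn$. Moreover, for any candidate $c$, each greedy step added at least $|N_{c\succ W}\setminus U|$ voters, since it could have picked $c$. Hence $|N_{c\succ W}\setminus U|\le|U|/b$.

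If $U$ is empty, then $W$ is $0$-undominated and we are done. Otherwise, let $W'\subseteq C$ be a committee of size at most $\ell$ that is $\alpha_\ell$-undominated for the voters in $U$ alone. Any candidate is ranked above all of $W\cup W'$ by at most $|U|/b$ voters outside $U$ and at most $\alpha_\ell|U|$ voters inside $U$. The total is at most $\alpha_k\left(\frac1b+\alpha_\ell\right)n$.
\end{proof}

Statement (C) now follows by induction, with a slightly smaller constant.

\begin{corollary}\label{cor:large}
For every integer $k\ge1$, we have $\alpha_k\le9.75/k$. Consequently, for $k\ge10$, every election has a committee of size at most $k$ with distortion at most $1+\frac{19.5}{k-9.75}$.
\end{corollary}

\begin{proof}
For $k\le6000$, the first claim follows from \eqref{eq:log}, since $\ln6000<8.7$. For $k>6000$, put $b=\lceil k/250\rceil$ and $\ell=k-200b$. Then $k>\ell\ge k/5-200\ge k/6$. Since $\ln200<5.3$, inequality \eqref{eq:log} gives $\alpha_{200}\le0.0315$. By Lemma~\ref{lem:product} and induction,
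\[
\alpha_k\le\alpha_{200}\left(\frac1b+\frac{9.75}{\ell}\right)
\le0.0315\cdot\frac{250+6\cdot9.75}{k}<\frac{9.75}{k}.
\]
The second claim is Theorem~\ref{thm:margin} with $\alpha=9.75/k$.
\end{proof}

\paragraph{Comparison with Earlier Proofs.}
The plan of serving most voters first and recursing on the rest is due to \citet{JMW20}, who obtained $\alpha_k\le16/k$. Comparing a committee with sets of challengers is also familiar from their work on stability, and our greedy step is the usual one for maximum coverage. \citet{CLR25} reached $9.8217/k$ with a more refined minimax lottery. Two later proofs reach about $4.911/k$. The one sketched by \citet{CRW26} builds on \citet{SNL26} and applies Kakutani's theorem to a set-valued map. The one of \citet{CN26} translates the problem into domination in digraphs, and combines Brouwer's theorem with linear programming duality.

In all four proofs, the recursive step rests on the analysis of a specially constructed lottery. The recursive step in Lemma~\ref{lem:product} uses only the definition of $\alpha_k$ and a greedy choice. The price is the constant: ours suffices for (C), but is about twice the best known one.

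\medskip

For completeness, we also record the converse to Theorem~\ref{thm:margin}. The construction is that of Peters, who follows \citet{CR22}.

\begin{theorem}[\citealp{Pet26}]\label{thm:converse}
Let $\varepsilon>0$. Every committee $W$ with $\dist(W)<3-\varepsilon$ is $\left(1-\frac\varepsilon2\right)$-undominated.
\end{theorem}

\begin{proof}
Fix $c\in C$. For a voter $i$ and a candidate $a$, let $d(i,a)=1$ if $a\succeq_i c$, and $d(i,a)=3$ otherwise. Put any two distinct voters, and any two distinct candidates, at distance $2$. Every triangle on distinct points has one side of length $2$ and two sides with lengths in $[1,3]$, so $d$ is a metric. It is compatible by construction. Since $\cost(c)=n$ and $\cost(W)=n+2|N_{c\succ W}|$, we get $|N_{c\succ W}|<\left(1-\frac\varepsilon2\right)n$.
\end{proof}

\end{document}
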